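\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
\textbf{Sharp Chaining Functionals and Greedy Admissible Sequences\\ for Gaussian Matrices with Independent Entries}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $Z$ be a symmetric $n\times n$ matrix, $n\ge2$, with independent centered Gaussian entries on and above the diagonal, and equip the unit sphere with the canonical pseudometric of $t^TZt$. Diaconu built an admissible sequence for which the squared version of the $\gamma_2$-series is $O((\E\|Z\|)^2)$, and left open the corresponding construction for the $\gamma_2$-series itself. This work determines the optimal value of the squared series, up to universal constants, for every variance pattern. The Euclidean lengths of the rows are replaced by a weak-$\ell_2$ quantity, which can lower the bound by a factor of order $\log n$. The upper bound comes from a deterministic greedy construction that also attains the right order for $\gamma_2$. The method further gives all the functionals $\gamma_{\alpha,\beta}$ of this space with $\alpha>0$ and $1\le\beta\le\infty$, up to constants depending on $\alpha$, and its metric entropy at every scale, up to universal constants in the value and the radius.
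\end{abstract}

\section{Introduction}

A sequence $(\A_h)_{h\ge0}$ of nonempty subsets of a pseudometric space $(T,d)$ is admissible if $|\A_0|=1$ and $|\A_h|\le 2^{2^h}$. For $\alpha>0$ and $1\le\beta\le\infty$, put\footnote{Talagrand~\cite{tal} defines these functionals with partitions. Sets are used here, as in~\cite{dia}.}
\[
\gamma_{\alpha,\beta}(T)=\inf_{(\A_h)}\ \sup_{t\in T}\big\|\big(2^{h/\alpha}d(t,\A_h)\big)_{h\ge0}\big\|_{\ell_\beta},
\]
the infimum running over admissible sequences. By the majorizing measure theorem, $\gamma_2=\gamma_{2,1}$ gives the order of the expected supremum of a centered Gaussian process with canonical pseudometric $d$. For other exponents that theorem does not give the value of the functional, which has to be read from the geometry of $T$.

The spaces studied in this paper come from random matrices. Throughout, $n\ge2$ and
\[
Z=(b_{ij}g_{ij})_{1\le i,j\le n},
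\]
where $b_{ij}=b_{ji}\ge0$ are not all zero, $g_{ij}=g_{ji}$, and $(g_{ij})_{i\le j}$ are independent standard Gaussian variables. Let $T=\mathbb{S}^{n-1}$, $X_x=x^TZx$, and
\begin{equation}\label{dist}
d(x,y)^2=\E(X_x-X_y)^2=\sum_{i}b_{ii}^2(x_i^2-y_i^2)^2+2\sum_{i\ne j}b_{ij}^2(x_ix_j-y_iy_j)^2\qquad(x,y\in\R^n).
\end{equation}
Label the indices so that the row maxima $m_i=\max_j b_{ij}$ are nonincreasing, set $m_i=0$ for $i>n$, and let
\[
R=\max_i\Big(\sum_jb_{ij}^2\Big)^{1/2},\qquad D=\max_i m_i\sqrt{\log_2(i+1)},\qquad C=\max(R,D).
\]
Lata{\l}a, van Handel and Youssef~\cite{lhy} proved by the trace method that $\E\|Z\|=\Theta(C)$; see also van Handel~\cite{vh1}. Diaconu~\cite[Theorem 1]{dia} constructed an admissible sequence with
\begin{equation}\label{old}
\sup_{t\in T}\sum_{h\ge0}2^h d(t,\A_h)^2\le 121{,}931{,}520\cdot C^2,
\end{equation}
and explained in~\cite[Section 5]{dia} why that analysis does not extend to $\sum_h2^{h/2}d(t,\A_h)$, even for diagonal matrices.

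There are now several proofs of $\E\|Z\|=O(C)$ that avoid traces. Lata{\l}a and Strzelecka~\cite{ls} gave one for $\ell_p\to\ell_q$ norms. Closest to this paper are the chaining arguments of Bednorz, Martynek and Meller~\cite{bmm}, presented as a candidate proof, and of Dai and Wang~\cite{dw}, who treat tensors of any fixed order. Both bound an auxiliary $\gamma_{2,2}$-functional by Gaussian averages, which in the present setting are of order $C$. They then pass to $\gamma_2$ through van Handel's contraction principle~\cite{vh2}. For the series in (\ref{old}), all these results give the order $C^2$.

This is not the true order. For $x\in\R^n$, let
\[
\sigma_j(x)=\Big(\sum_ib_{ij}^2x_i^2\Big)^{1/2}
\]
be the standard deviation of $(Zx)_j$. Let $\sigma_1^*(x)\ge\sigma_2^*(x)\ge\dots$ be these numbers in nonincreasing order, followed by zeros, and put
\[
a_k=\max_{t\in T}\sigma_k^*(t),\qquad W=\max_{k\ge1}\sqrt{k}\,a_k .
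\]
Since $R^2=\max_{t\in T}\sum_k\sigma_k^*(t)^2$, the quantity $W$ is a weak-$\ell_2$ version of $R$, and
\begin{equation}\label{WR}
W^2\le R^2\le(1+\ln n)W^2 .
\end{equation}
Below, $L$ denotes a positive universal constant and $L_\alpha$ a positive constant depending only on $\alpha$. Both may change between occurrences.

\begin{theorem}\label{th1}
The admissible sequence $(\A_h)_{h\ge0}$ defined in section~\ref{s3} satisfies
\begin{equation}\label{new}
\frac1L\max(W,D)^2\le\gamma_{2,2}(T)^2\le\sup_{t\in T}\sum_{h\ge0}2^hd(t,\A_h)^2\le2^{18}\max(W,D)^2 .
\end{equation}
Moreover, for every $t\in T$,
\begin{equation}\label{gam2}
\sum_{h\ge0}2^{h/2}d(t,\A_h)\le L\Big(\sqrt{\E\|Zt\|^2}+W+D\Big)=O(C).
\end{equation}
\end{theorem}

By (\ref{WR}), inequality (\ref{new}) implies (\ref{old}). It is smaller by a factor of order $\log n$ for some patterns (section~\ref{s2}), and it cannot be improved by more than a constant for any pattern. Inequality (\ref{gam2}) supplies the construction sought in~\cite{dia}.

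Theorem~\ref{th1} is part of a general formula.

\begin{theorem}\label{th2}
Let $\alpha>0$ and $1\le\beta\le\infty$, define $r\in[2,\infty]$ by $1/r=\max(1/\beta-1/2,0)$, and put
\[
\Gamma_{\alpha,\beta}=\max_{t\in T}\big\|\big(2^{h/\alpha}\sigma^*_{2^h}(t)\big)_{h\ge0}\big\|_{\ell_r}+D_\alpha,\qquad D_\alpha=\max_im_i(\log_2(i+1))^{1/\alpha}.
\]
Then, with the same sequence $(\A_h)_{h\ge0}$,
\[
L_\alpha^{-1}\Gamma_{\alpha,\beta}\le\gamma_{\alpha,\beta}(T)\le\sup_{t\in T}\big\|\big(2^{h/\alpha}d(t,\A_h)\big)_{h\ge0}\big\|_{\ell_\beta}\le L_\alpha\Gamma_{\alpha,\beta}.
\]
\end{theorem}

The covering numbers can also be found at each scale. Let $N(\delta)$ be the least size of a set $A\subset T$ with $\sup_{t\in T}d(t,A)\le\delta$, and let
\[
c_k=\sup_{i\ge k}m_i\min\Big(1,\sqrt{\frac{\log_2(2i/k)}{k}}\Big),\qquad \eps_k=\max(a_k,c_k)\qquad(k\ge1).
\]
The sequence $(\eps_k)$ is nonincreasing, $\eps_1=m_1$, and $\eps_k=0$ for $k>n$. Write $\log_2^+x=\log_2\max(x,1)$.

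\begin{theorem}\label{th3}
Let $H(\delta)=\sum_{k\ge1}\log_2^+(\eps_k/\delta)$. For every $\delta>0$,
\[
L^{-1}H(L\delta)\le\log_2N(\delta)\le LH(\delta/L).
\]
\end{theorem}

Thus $(T,d)$ has, up to constants, the entropy of an ellipsoid with semiaxes $(\eps_k)$, whatever the pattern. When $(b_{ij})$ is the identity matrix, the space is the simplex with its Euclidean distance, and $c_k$ is the expression in Sch\"utt's theorem~\cite{sch}. Also, the case $(\alpha,\beta)=(2,\infty)$ of Theorem~\ref{th2} says that
\[
\sup_{\delta>0}\delta\sqrt{\log N(\delta)}=\Theta(\max(W,D)).
\]
Hence Sudakov's minoration gives the right order of $\E\|Z\|$ exactly when $R=O(\max(W,D))$.

The proofs split the coordinates into disjoint blocks $I_1,I_2,\dots$ that depend on the point $t$, with $|I_h|\le3\cdot2^h$. The main step, Proposition~\ref{greedy}, selects coordinates by adding up greedily chosen rows of $(b_{ij}^2)$ and keeping the positions where the sum is large. Such a sum is a multiple of $(\sigma_j(y)^2)_j$ for some $y\in T$, which is why $W$ appears in place of $R$. Since the blocks are disjoint, the lengths of the corresponding pieces of $t$ are square summable, and H\"older's inequality reaches every $\beta\ge1$. Neither the majorizing measure theorem nor a known bound on $\E\|Z\|$ is used.

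Several ingredients have earlier sources. The weights $\sigma_j(t)^2$, rounding towards zero, and choosing coordinates from rows and from a coarse approximation of $t$ appear in~\cite{dia}. The seminorm $\|\cdot\|_B$ below, and the pairing of square summable estimates for it with tangent ellipsoids, appear in~\cite{bmm,dw}. The selection rule is in the spirit of Maurey's empirical method~\cite{pis} and its greedy form~\cite{jon}. The grids come from Lozanovskii's factorization~\cite{loz}, and the allocation of precision among blocks follows the proof of Carl's inequality~\cite{car}. The model for the first term of $\Gamma_{\alpha,\beta}$ is Talagrand's treatment of ellipsoids~\cite{tal}, and the lower bound involving $c_k$ adapts the usual packing argument for Sch\"utt's theorem.

Section~\ref{s2} works out an example. Section~\ref{s3} presents the construction in stages, states what is needed about each, and deduces the theorems. Those statements are proved in section~\ref{s4}. Section~\ref{s5} describes what the method leaves open.

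\section{A Special Case}\label{s2}

Consider the weighted star
\[
b_{1j}=b_{j1}=j^{-1/2}\quad(1\le j\le n),\qquad b_{ij}=0\quad(i,j\ge2).
\]
For $t\in T$ one has $\sigma_j(t)\le j^{-1/2}=\sigma_j(e_1)$. Hence $a_k=m_k=k^{-1/2}$ for $k\le n$, and
\[
W=D=1,\qquad C^2=\sum_{j\le n}\frac1j,\qquad \Gamma_{2,\beta}=(1+\lfloor\log_2n\rfloor)^{1/r}+1 .
\]
The bound (\ref{old}) grows like $\log n$, while (\ref{new}) stays bounded. By (\ref{WR}), no larger gap is possible.

The example is also an informal guide to the construction. Removing the coordinates in $I_h=\{j:2^{h-1}\le j<2^h\}$ moves $t$ by $O(2^{-h/2}\xi_h)$ in the pseudometric $d$, where $\xi_h^2=\sum_{j\in I_h}t_j^2$. The sequence $(\xi_h)$ has $\ell_2$-norm one, but its $\ell_1$-norm can be of order $\sqrt{\log n}$. To keep the rounding errors as small as these truncation errors, the grid on each block should be scaled to the size of $t$ on that block.

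For the star, $W$ is attained at a coordinate vector. In general, mixtures of rows are needed. If $b_{ij}^2=(\log_2(n+1)+|i-j|)^{-1}$, then $D=1$ and $k\sigma_k^*(e_i)^2\le2$ for all $i,k$. Yet $t=n^{-1/2}(1,\dots,1)$ gives
\[
W^2\ge n\sigma_n^*(t)^2\ge\sum_{0\le q<n/2}\frac1{\log_2(n+1)+q}\ge\frac{\log n}{L}.
\]

\section{Greedy Decompositions}\label{s3}

Write $[n]=\{1,\dots,n\}$. For $J\subset[n]$, let $x_J$ agree with $x$ on $J$ and vanish on $J^c=[n]\setminus J$. For a given $\alpha>0$, put
\[
w_h=2^{h/\alpha}\quad(h\in\mathbb{Z}),\qquad E_\alpha=\max_{h\ge0}w_h\eps_{2^h}\ge m_1 .
\]
The construction does not depend on $\alpha$. Any nonincreasing sequence $y_k\ge0$ satisfies
\begin{equation}\label{cond}
\sum_{k\ge1}y_k\le\sum_{h\ge0}2^hy_{2^h}\le2\sum_{k\ge1}y_k .
\end{equation}

\subsection*{Bounding $d$}

Let $\|x\|_B=\max_j\sigma_j(x)$. Each $\sigma_j$, and hence $\|\cdot\|_B$, is a seminorm that is nondecreasing in every $|x_i|$. Moreover $\|x\|_B\le m_1\|x\|$, and $\|x+y\|_B^2\le\|x\|_B^2+\|y\|_B^2$ when $x,y$ have disjoint supports. Since $x_ix_j-y_iy_j=x_i(x_j-y_j)+y_j(x_i-y_i)$, formula (\ref{dist}) gives, for $\|x\|,\|y\|\le1$,
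\begin{equation}\label{dbound}
d(x,y)\le\sqrt2\Big(\sum_j\sigma_j(x)^2(x_j-y_j)^2\Big)^{1/2}+\sqrt2\Big(\sum_j\sigma_j(y)^2(x_j-y_j)^2\Big)^{1/2}\le2\sqrt2\,\|x-y\|_B .
\end{equation}
The last step uses $\sum_j\sigma_j(x)^2z_j^2=\sum_ix_i^2\sigma_i(z)^2$.

\subsection*{Selecting Coordinates}

Fix an integer $k\ge2$ and $x\in\R^n$. Let $\tau=k\eps_k^2$, and give row $i$ the price
\[
p(i)=\min\Big(k,\log_2\frac{2\max(i,k)}{k}\Big)\in[1,k].
\]
Start from $u^0=0\in\R^n$ and $G^0=\emptyset$. At step $q\ge1$, let $i_q$ be the least index $i$ maximizing $\sum_{j\notin G^{q-1}}b_{ij}^2x_j^2$, and set
\[
u^q_j=u_j^{q-1}+p(i_q)b_{i_qj}^2\quad(j\in[n]),\qquad G^q=\{j:u_j^q>\tau\}.
\]
Let $Q$ be the first step with $p(i_1)+\dots+p(i_Q)\ge k$. The output is $G_k(x)=G^{Q-1}$.

\begin{proposition}\label{greedy}
The map $G_k$ takes at most $2^{3k}$ values, each a set with fewer than $k$ elements. If $x_j=0$ for all $j<k$, then
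\begin{equation}\label{key}
\|x_{G_k(x)^c}\|_B^2\le2\eps_k^2\|x_J\|^2+\|x_{J^c}\|_B^2\qquad\text{for every }J\subset[n].
\end{equation}
\end{proposition}

The freedom to choose $J$ will let the errors of consecutive levels telescope.

\subsection*{Rounding Blocks}

For nonempty $I\subset[n]$ and $\theta,\rho>0$, let $K(I,\theta,\rho)$ be the set of vectors $z$ supported in $I$ with $\|z\|\le\theta$ and $\|z\|_B\le\rho$. Its \emph{mesh} $(\mu_j)_{j\in I}$ is the unique maximizer of $\sum_{j\in I}\ln z_j$ among its points that are positive on $I$.

\begin{lemma}\label{mesh}
Every $z\in K(I,\theta,\rho)$ satisfies $\sum_{j\in I}|z_j|/\mu_j\le|I|$.
\end{lemma}

Put $\kappa_q=2^{-q^2}$ for $q\ge0$ and $\kappa_q=1$ for $q<0$. Given $t\in T$, start from $S_0=\emptyset$ and $\pi_0(t)=0$. For $h\ge1$, let $k=2^h$ and proceed as follows.
\begin{enumerate}
\item Let $S_h'=S_{h-1}\cup\{j\in[n]:j<k\}\cup\{j\in[n]:\sigma_j(\pi_{h-1}(t))>\sigma_k^*(\pi_{h-1}(t))\}$.
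\item Let $S_h=S_h'\cup G_k(t_{(S_h')^c})$ and $I_h=S_h\setminus S_{h-1}$.
\item Let $\theta_h$ be the least of $1,2^{-1},\dots,2^{-h}$ that is at least $\|t_{I_h}\|$. Let $\rho_h$ be the least of $m_1,2^{-1}m_1,2^{-2}m_1,\dots,2^{-h^2}m_1$ that is at least $\|t_{I_h}\|_B$. If $I_h\ne\emptyset$, let $(\mu_j)_{j\in I_h}$ be the mesh of $K(I_h,\theta_h,\rho_h)$.
\item Let $\pi_h(t)$ vanish outside $S_h$, and set
\[
\pi_h(t)_j=\operatorname{sgn}(t_j)\,\kappa_{h-l}\,\mu_j\Big\lfloor\frac{|t_j|}{\kappa_{h-l}\,\mu_j}\Big\rfloor\qquad(j\in I_l,\ 1\le l\le h).
\]
\end{enumerate}
Then $|I_h|\le3\cdot2^h$ and $|\pi_h(t)_j|\le|t_j|$. The blocks partition $[n]$, since $S_h=[n]$ once $2^h>n$.

\begin{proposition}\label{count}
As $t$ ranges over $T$, the tuple $(I_1,\dots,I_h,\pi_h(t))$ takes at most $2^{44\cdot2^h}$ values.
\end{proposition}

\begin{proposition}\label{error}
For every $t\in T$, and $\alpha,\beta,r$ as in Theorem~\ref{th2},
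\begin{gather}
\|t_{S_h^c}\|_B\le\sqrt2\,\eps_{2^h}\qquad(h\ge0),\label{e1}\\
\sum_{h\ge0}2^h\|t-\pi_h(t)\|_B^2\le107E_2^2,\label{e2}\\
\big\|\big(w_hd(t,\pi_h(t))\big)_{h\ge0}\big\|_{\ell_\beta}\le L_\alpha\Big(\big\|\big(w_h\sigma_{2^h}^*(t)\big)_{h\ge0}\big\|_{\ell_r}+E_\alpha\Big).\label{e3}
\end{gather}
\end{proposition}

\subsection*{Lower Bounds}

The next result shows that every net and every admissible sequence must pay for the quantities in (\ref{e3}).

\begin{proposition}\label{lower}
There is a universal constant $L_0\ge12$ for which the following hold.
\begin{enumerate}
\item[(a)] For $t\in T$ and $\delta>0$, $\ \sum_k\log_2^+\big(\sigma_k^*(t)/(12\delta)\big)\le12\log_2N(\delta)$.
\item[(b)] If $k\ge1$ is an integer and $N(\delta)\le2^k$, then $\eps_k\le L_0\delta$.
\item[(c)] Let $(\B_h)$ be admissible, $t\in T$, and $\eta_h\ge0$ with $\sum_{h\ge0}\eta_h^2\le1$. There are $u,u'\in T$ such that
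\[
\eta_h\sigma^*_{2^{h+2}}(t)\le L_0\big(d(u,\B_h)+d(u',\B_h)+2^{-2^h}m_1\big)\qquad\text{for all }h\ge0.
\]
\end{enumerate}
\end{proposition}

The parameters are related as follows.

\begin{lemma}\label{param}
\begin{enumerate}
\item[(a)] $m_k\le\sqrt k\,a_k$ for $k\ge1$.
\item[(b)] $\eps_k\le(2K/k)\max(a_k,\eps_K)$ for integers $1\le k\le K$.
\item[(c)] $E_2\le\max(W,D)$, and $L_\alpha^{-1}D_\alpha\le E_\alpha\le L_\alpha\Gamma_{\alpha,\beta}$.
\end{enumerate}
\end{lemma}

\subsection*{The Admissible Sequence}

For each $y\in\pi_{\max(h-6,0)}(T)$, choose a point of $T$ that is $d$-nearest to $y$, and let $\A_h$ consist of the chosen points. If a row of $(b_{ij})$ vanishes, as is arranged in~\cite{dia}, it is enough to reset the corresponding coordinate of $y$ so that the length becomes one. Since $44<2^6$, Proposition~\ref{count} shows that $(\A_h)$ is admissible. By the triangle inequality,
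\begin{equation}\label{proj}
d(t,\A_h)\le2d\big(t,\pi_{\max(h-6,0)}(t)\big)\qquad(t\in T).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th2}]
The upper bound follows from (\ref{proj}), (\ref{e3}) and Lemma~\ref{param}(c). Passing from $(\pi_h)$ to $(\A_h)$ costs a factor of at most $2(w_0+\dots+w_6)$.

For the lower bound, let $(\B_h)$ be admissible with $\gamma=\sup_t\|(w_hd(t,\B_h))\|_{\ell_\beta}<\infty$. Then $N(\delta)\le2^{2^h}$ whenever $\delta>\gamma/w_h$, so Proposition~\ref{lower}(b) gives $m_1\le E_\alpha\le L_0\gamma$. By Lemma~\ref{param}(c), $D_\alpha\le L_\alpha\gamma$.

Multiply the inequality of Proposition~\ref{lower}(c) by $w_h$ and take $\ell_\beta$-norms. This gives
\[
\big\|\big(\eta_hw_h\sigma^*_{2^{h+2}}(t)\big)_{h\ge0}\big\|_{\ell_\beta}\le L_\alpha\gamma .
\]
The supremum of the left side over $\eta$ is $\|(w_h\sigma^*_{2^{h+2}}(t))\|_{\ell_r}$. The two omitted numbers $\sigma_1^*(t),\sigma_2^*(t)$ are at most $m_1$. Therefore $\Gamma_{\alpha,\beta}\le L_\alpha\gamma$.
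\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
The lower bound follows from Theorem~\ref{th2}, because $\Gamma_{2,2}\ge W/\sqrt2+D$. By (\ref{proj}), (\ref{dbound}), (\ref{e2}) and Lemma~\ref{param}(c),
\[
\sum_{h\ge0}2^hd(t,\A_h)^2\le32\big(63m_1^2+64\cdot107E_2^2\big)\le2^{18}\max(W,D)^2 .
\]
For (\ref{gam2}), use (\ref{proj}) and (\ref{e3}) with $\alpha=r=2$ and $\beta=1$. By (\ref{cond}), $\sum_h2^h\sigma_{2^h}^*(t)^2\le2\E\|Zt\|^2\le2R^2$.
\end{proof}

\subsection*{Covering Numbers}

\begin{proof}[Proof of Theorem~\ref{th3}]
For the upper bound it suffices to show $\log_2N(20\delta)\le LH(\delta/2)$. Let $h\ge0$ be least with $\eps_{2^h}\le\delta$. If $h=0$, then $N(20\delta)=1$ by (\ref{dbound}). Suppose $h\ge1$, so that $H(\delta/2)\ge2^{h-1}$.

Split $T$ according to $(I_1,\dots,I_h)$. By (\ref{e1}), $\|t_{S_h^c}\|_B\le\sqrt2\,\delta$ and $\|t_{I_l}\|_B\le\sqrt2\,\eps_{2^{l-1}}$. In a seminormed space of dimension $q$, a ball of radius $\rho$ is covered by at most $(1+2\rho/\rho')^q$ balls of radius $\rho'$. For $l\le h$ one has $\eps_{2^{l-1}}>\delta$, so the vectors $t_{I_l}$ are covered by at most $(2^{h-l+2}\eps_{2^{l-1}}/\delta)^{3\cdot2^l}$ balls of $\|\cdot\|_B$-radius $2^{l-h}\delta$. Split $T$ further according to these balls. By (\ref{dbound}), each piece has $d$-diameter at most $2\sqrt2\cdot2(2+\sqrt2)\delta<20\delta$. Proposition~\ref{count} and (\ref{cond}) yield
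\[
\log_2N(20\delta)\le44\cdot2^h+3\sum_{l=1}^h2^l\Big(h-l+2+\log_2\frac{\eps_{2^{l-1}}}{\delta}\Big)\le L2^h+12H(\delta)\le LH(\delta/2).
\]

For the lower bound, if $N(\delta)=1$, then Proposition~\ref{lower}(a) gives $\eps_1=a_1\le12\delta$, so $H(L_0\delta)=0$. Otherwise take $K=2^h$, $h\ge0$, with $\log_2N(\delta)\le K\le2\log_2N(\delta)$. By Proposition~\ref{lower}(b), $\eps_K\le L_0\delta$. Let $t^{(l)}\in T$ attain $a_{2^l}$, and choose $t\in T$ with
\[
t_i^2=\sum_{l=0}^h\frac{2^l}{2K-1}\big(t_i^{(l)}\big)^2 .
\]
For $l\le h$ this gives $a_{2^l}\le2^{(h+1-l)/2}\sigma_{2^l}^*(t)$. Lemma~\ref{param}(b) then implies
\[
\eps_{2^l}\le2^{3(h+1-l)/2}\max\big(\sigma^*_{2^l}(t),L_0\delta\big).
\]
By (\ref{cond}) and Proposition~\ref{lower}(a),
\[
H(L_0\delta)\le\sum_{0\le l<h}2^l\Big(\frac32(h+1-l)+\log_2^+\frac{\sigma_{2^l}^*(t)}{12\delta}\Big)\le LK+24\log_2N(\delta)\le L\log_2N(\delta).\qedhere
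\]
\end{proof}

\section{Proofs}\label{s4}

Propositions~\ref{greedy}--\ref{lower} are proved in subsections~\ref{p1}--\ref{p4}. The two lemmas, which do not depend on them, are proved in subsection~\ref{p5}.

\subsection{Greedy Selection}\label{p1}

\begin{proof}[Proof of Proposition~\ref{greedy}]
Write $G=G_k(x)$, and let $\nu_i$ be the number of occurrences of $i$ among $i_1,\dots,i_{Q-1}$. Then $s'=\sum_i\nu_ip(i)<k$. If $s'=0$, then $G$ is empty. Otherwise $u_j^{Q-1}=s'\sigma_j(y)^2$, where $y\in T$ has $y_i^2=\nu_ip(i)/s'$. Fewer than $k$ of the numbers $\sigma_j(y)$ exceed $a_k$, and $s'a_k^2\le\tau$. Hence $|G|<k$.

The vector $\nu$ determines $G$. If $\nu_i>0$, then $p(i)<k$, so $4^{-p(i)}$ equals $z_i:=k^2/(4\max(i,k)^2)$. Here $z_i\le1/4$ and $\sum_iz_i\le k/2$. Since $1-z\ge4^{-z}$ on $[0,1/2]$, the number of possible $\nu$ is at most
\[
4^k\sum_{\nu\in\mathbb{Z}_{\ge0}^n}\prod_iz_i^{\nu_i}=4^k\prod_i\frac1{1-z_i}\le4^{k+k/2}=2^{3k}.
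\]

Now suppose $x_j=0$ for $j<k$, and consider the potential
\[
\Phi(u)=\sum_jx_j^2\min(u_j,2\tau).
\]
For $j\ge k$, symmetry gives $b_{ij}\le\min(m_i,m_j)\le m_{\max(i,k)}$, and so $p(i)b_{ij}^2\le kc_k^2\le\tau$. Thus $u_j^q\le2\tau$ whenever $x_j\ne0$ and $j\notin G^{q-1}$. For $1\le q\le Q$, the choice of $i_q$ and the inclusion $G^{q-1}\subset G$ give
\[
\Phi(u^q)-\Phi(u^{q-1})\ge p(i_q)\sum_{j\notin G^{q-1}}b_{i_qj}^2x_j^2=p(i_q)\|x_{(G^{q-1})^c}\|_B^2\ge p(i_q)\|x_{G^c}\|_B^2 .
\]
Sum over $q$ and let $s=\sum_{q\le Q}p(i_q)\ge k$. Bounding $\min(u_j^Q,2\tau)$ by $2\tau$ on $J$ and by $u_j^Q$ on $J^c$,
\[
s\|x_{G^c}\|_B^2\le\Phi(u^Q)\le2\tau\|x_J\|^2+\sum_{q\le Q}p(i_q)\sigma_{i_q}(x_{J^c})^2\le2\tau\|x_J\|^2+s\|x_{J^c}\|_B^2 .
\]
Division by $s$ gives (\ref{key}).
\end{proof}

\subsection{Counting Approximations}\label{p2}

\begin{proof}[Proof of Proposition~\ref{count}]
For $l=1,\dots,h$ in turn, record the following data.
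\begin{itemize}
\item The value of $G_{2^l}$ in step 2, for which there are at most $2^{3\cdot2^l}$ options.
\item The pair $(\theta_l,\rho_l)$, with $(l+1)(l^2+1)\le2^{2^l}$ options.
\item For $j\in I_l$, the sign of $t_j$ (zero counting as positive) and the integer $\lfloor|t_j|/\mu_j\rfloor$. By Lemma~\ref{mesh} these integers have sum at most $|I_l|$, so there are at most $2^{|I_l|}\binom{2|I_l|}{|I_l|}\le2^{3|I_l|}$ options.
\item For $j\in I_l$, the first $(h-l)^2$ binary digits of the fractional part of $|t_j|/\mu_j$.
\end{itemize}
By induction, the records before stage $l$ determine $S_{l-1}$ and $\pi_{l-1}(t)$, since the latter uses fewer digits than were recorded. They therefore determine $S_l'$. The first two items of stage $l$ then determine $I_l$ and its mesh, so the last two counts are valid given the preceding data. The full record determines $(I_1,\dots,I_h,\pi_h(t))$. As $|I_l|\le3\cdot2^l$, the binary logarithm of the number of records is at most
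\[
\sum_{l=1}^h2^l\big(13+3(h-l)^2\big)\le2^h\sum_{q\ge0}2^{-q}(13+3q^2)=44\cdot2^h.\qedhere
\]
\end{proof}

\subsection{Approximation Errors}\label{p3}

\begin{proof}[Proof of Proposition~\ref{error}]
Write
\[
\xi_h=\|t_{I_h}\|\quad(\xi_0=0),\qquad\zeta_h=\|t_{S_h^c}\|_B,\qquad\Delta_h=\|t-\pi_h(t)\|_B .
\]
Then $\sum_h\xi_h^2=1$, and $\zeta_h=0$ for large $h$.

\emph{1. Truncation.} For $h\ge1$, apply (\ref{key}) with $k=2^h$ and $x=t_{(S_h')^c}$. The choice $J=[n]$ gives (\ref{e1}), and the choice $J=S_{h+1}$ gives
\begin{equation}\label{rec}
\zeta_h^2\le2\eps_{2^h}^2(\xi_h^2+\xi_{h+1}^2)+\zeta_{h+1}^2 .
\end{equation}
Both also hold for $h=0$, because $\zeta_0\le m_1=\eps_1$ and $\zeta_0^2\le m_1^2\xi_1^2+\zeta_1^2$. Multiplying (\ref{rec}) by $w_h^2$ and summing,
\begin{equation}\label{Y}
Y:=\sum_{h\ge0}w_h^2\zeta_h^2\le\frac{4E_\alpha^2}{1-2^{-2/\alpha}} .
\end{equation}

\emph{2. Rounding.} Step 3 of the construction gives $\theta_l\le\max(2\xi_l,2^{-l})$ and $\rho_l\le\max(2\zeta_{l-1},\kappa_lm_1)$. In particular $\sum_{l\ge1}\theta_l^2\le5$. For all $h\ge0$ and $l\ge1$,
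\begin{equation}\label{block}
\|(t-\pi_h(t))_{I_l}\|\le\kappa_{h-l}\theta_l,\qquad\|(t-\pi_h(t))_{I_l}\|_B\le\kappa_{h-l}\rho_l .
\end{equation}
Indeed, for $l>h$ the error on $I_l$ is $t_{I_l}$. For $l\le h$ it is dominated coordinatewise by $\kappa_{h-l}$ times the mesh, which belongs to $K(I_l,\theta_l,\rho_l)$.

Since the blocks are disjoint, $\Delta_h^2\le\zeta_h^2+\sum_{l=1}^h\kappa_{h-l}^2\rho_l^2$. With $\Lambda=\sum_{q\ge0}w_q^2\kappa_q^2$, it follows that
\begin{equation}\label{Delta}
\sum_{h\ge0}w_h^2\Delta_h^2\le Y+\Lambda\sum_{l\ge1}w_l^2\rho_l^2\le Y+\Lambda\big(4w_1^2Y+(\Lambda-1)m_1^2\big)\le L_\alpha E_\alpha^2 .
\end{equation}
For $\alpha=2$ one has $Y\le8E_2^2$ and $\Lambda<1.52$. Since $8+1.52\cdot64.52<107$, this proves (\ref{e2}).

\emph{3. The canonical distance.} Put $V_1=m_1$, and $V_l=\sigma^*_{2^{l-1}}(t)+\Delta_{l-2}$ for $l\ge2$. Then $\sigma_j(t)\le V_l$ for $j\in I_l$. This is clear for $l=1$. For $l\ge2$ one has $j\notin S'_{l-1}$, so step 1 of the construction gives
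\[
\sigma_j(t)\le\sigma_j(\pi_{l-2}(t))+\Delta_{l-2}\le\sigma^*_{2^{l-1}}(\pi_{l-2}(t))+\Delta_{l-2}\le V_l ,
\]
where the last step uses $|\pi_{l-2}(t)_i|\le|t_i|$ for all $i$. Likewise $\sigma_j(\pi_h(t))\le\sigma_j(t)$. The first inequalities in (\ref{dbound}) and (\ref{block}) now yield
\[
w_hd(t,\pi_h(t))\le2\sqrt2\sum_{l\ge1}(w_{h-l}\kappa_{h-l})\,\theta_lw_lV_l .
\]
The right side is a convolution, and $\sum_{q\in\mathbb{Z}}w_q\kappa_q\le L_\alpha$. By the inequalities of Young and H\"older,
\[
\|(w_hd(t,\pi_h(t)))\|_{\ell_\beta}\le L_\alpha\|(\theta_lw_lV_l)\|_{\ell_{\min(\beta,2)}}\le L_\alpha\|(\theta_l)\|_{\ell_2}\|(w_lV_l)\|_{\ell_r}.
\]
Finally $r\ge2$, so (\ref{Delta}) gives $\|(w_h\Delta_h)\|_{\ell_r}\le L_\alpha E_\alpha$. This proves (\ref{e3}).
\end{proof}

\subsection{Ellipsoids and Sparse Vectors}\label{p4}

\begin{proof}[Proof of Proposition~\ref{lower}]
Fix $t\in T$. The set $\mathcal{E}=\{y^TZt:\|y\|\le1\}$ is an ellipsoid in $L^2$. Its semiaxes $s_1\ge s_2\ge\dots$, extended by zeros, are the square roots of the eigenvalues of the covariance matrix $\Sigma$ of $Zt$. They satisfy
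\begin{equation}\label{axes}
\sigma_k^*(t)\le\sqrt2\,s_{\lceil k/3\rceil}\qquad(k\ge1).
\end{equation}
To see this, assume $\sigma_k^*(t)>0$. One has $\Sigma_{jj}=\sigma_j(t)^2$ and
\[
y^T\Sigma y=\sum_ib_{ii}^2t_i^2y_i^2+\sum_{i<j}b_{ij}^2(t_iy_j+t_jy_i)^2\le2\sum_j\sigma_j(t)^2y_j^2 .
\]
So the correlation matrix of $k$ coordinates of $Zt$ with the largest variances has trace $k$ and eigenvalues in $[0,2]$. At least $k/3$ of these eigenvalues are at least $1/2$. Hence, on a subspace of dimension $\lceil k/3\rceil$ supported on these coordinates,
\[
y^T\Sigma y\ge\tfrac12\sum_j\sigma_j(t)^2y_j^2\ge\tfrac12\sigma_k^*(t)^2\|y\|^2 .
\]
The min-max principle gives (\ref{axes}).

Nets of $T$ produce nets of $\mathcal{E}$. Since $y^TZt=X_{(t+y)/2}-X_{(t-y)/2}$, each $f\in\mathcal{E}$ has the form $\lambda X_u-\lambda'X_{u'}$ with $u,u'\in T$ and $\lambda,\lambda'\in[0,1]$. For finite $A\subset T$ and an integer $M\ge1$, let
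\[
A[M]=\Big\{\frac iMX_v-\frac jMX_{v'}:\ v,v'\in A,\ i,j\in\{0,\dots,M-1\}\Big\}.
\]
This set has at most $M^2|A|^2$ elements. As $\|X_v\|_{L^2}\le\sqrt2\,m_1$ on $T$,
\begin{equation}\label{transfer}
\operatorname{dist}_{L^2}(f,A[M])\le d(u,A)+d(u',A)+3m_1/M .
\end{equation}

\emph{(a)} The diameter of $T$ is at least $m_1$. If $m_1=b_{ii}$, compare $e_i$ with another coordinate vector, which exists since $n\ge2$. If $m_1=b_{ij}$ with $i\ne j$, compare the vectors $(e_i\pm e_j)/\sqrt2$. As $T$ is connected, some function $d(v,\cdot)$ maps it onto an interval of length at least $m_1$. That interval is covered by $N(\delta)$ intervals of length $2\delta$, so $m_1\le2\delta N(\delta)$.

Apply (\ref{transfer}) to a smallest $\delta$-net, with $M=N(\delta)$. It shows that $\mathcal{E}$ is covered by $N(\delta)^4$ balls of radius $8\delta$. Projecting onto the axes with $s_i>8\delta$ and comparing volumes gives
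\[
\sum_i\log_2^+\frac{s_i}{8\delta}\le4\log_2N(\delta).
\]
Now (a) follows from (\ref{axes}) and $8\sqrt2<12$.

\emph{(b)} Part (a) gives $a_k\le12\cdot2^{12}\delta$. To bound $c_k$, fix $k\le i\le n$ and put $\lambda=\log_2(2i/k)$. If $\lambda\le12$, then $m_i\sqrt{\lambda/k}\le\sqrt{12}\,a_k$ by Lemma~\ref{param}(a). Suppose $\lambda>12$.

For $j\le i$, choose $\phi(j)\in[n]$ with $b_{j\phi(j)}=m_j$. Let $J_0$ be a uniformly random subset of $[i]$, and let $J$ consist of those $j\in J_0$ with $\phi(j)=j$ or $\phi(j)\notin J_0$. Each $j\le i$ lies in $J$ with probability at least $1/4$, so an outcome with $|J|\ge i/4$ can be fixed. Inside $J$, take $s=\lceil4k/\lambda\rceil\le k$ disjoint groups, each of size $q=\lfloor i/(4k)\rfloor\ge2^{\lambda-4}$.

There are $q^s$ sets $F$ consisting of one point from each group. For any one of them, at most $2^sq^{s/2}$ differ from it in at most $s/2$ groups. So a maximal family whose members differ pairwise in more than $s/2$ groups has size at least
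\[
(q/4)^{s/2}\ge2^{(\lambda-6)s/2}>2^{\lambda s/4}\ge2^k .
\]
Let $x^F\in T$ be the normalized indicator of $F\cup\phi(F)$. If $j\in F\setminus F'$, then $x^F_jx^F_{\phi(j)}\ge1/(2s)$, while $x^{F'}_j=0$ by the definition of $J$. By (\ref{dist}), distinct members of the family satisfy $d(x^F,x^{F'})^2\ge m_i^2/(8s)$. Since $N(\delta)\le2^k$, two of these points are within distance $2\delta$. Thus
\[
m_i^2\le32s\delta^2\le160\max(1,k/\lambda)\,\delta^2,
\]
which is the required bound on the $i$th term in $c_k$.

\emph{(c)} Let $U_h$ be the span of the axes of $\mathcal{E}$ with indices in $(2^{h-1},2^h]$. For each $h\ge0$ with $\eta_hs_{2^h}>0$, this space has dimension at least $2^{h-1}$; let $f_h$ be uniform in its centered ball of radius $\eta_hs_{2^h}$. The sum $f$ of these vectors lies in $\mathcal{E}$, because $\sum_h\eta_h^2\le1$. The set $\B_h'=\B_h[2^{2^h}]$ has at most $2^{4\cdot2^h}$ elements. For each such $h$, projection onto $U_h$ gives
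\[
\mathbb{P}\big(\operatorname{dist}_{L^2}(f,\B_h')\le2^{-10}\eta_hs_{2^h}\big)\le2^{4\cdot2^h}\,2^{-10\cdot2^{h-1}}=2^{-2^h}.
\]
These bounds sum to less than one. So some $f\in\mathcal{E}$ has $\operatorname{dist}_{L^2}(f,\B_h')\ge2^{-10}\eta_hs_{2^h}$ for all $h\ge0$. Apply (\ref{transfer}) to this $f$, noting that $u,u'$ depend only on $f$. Finally, (\ref{axes}) gives $\sigma^*_{2^{h+2}}(t)\le\sqrt2\,s_{2^h}$.
\end{proof}

\subsection{The Two Lemmas}\label{p5}

\begin{proof}[Proof of Lemma~\ref{mesh}]
The set $K(I,\theta,\rho)$ is convex and contains $(|z_j|)_j$. So $\sum_{j\in I}\ln((1-\lambda)\mu_j+\lambda|z_j|)$, as a function of $\lambda\in[0,1)$, is largest at $0$. Its derivative there is $\sum_{j\in I}|z_j|/\mu_j-|I|$, which must be nonpositive.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{param}]
\emph{(a)} Assume $k\le n$. For $j\le k$ choose $\phi(j)$ with $b_{j\phi(j)}=m_j$, and take $t\in T$ with $t_i^2=|\{j\le k:\phi(j)=i\}|/k$. Then $\sigma_j(t)^2\ge m_k^2/k$ for every $j\le k$.

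\emph{(b)} Consider the term of $c_k$ with index $i$. If $k\le i<K$, then by (a) it is at most $a_k\sqrt{\log_2(2K/k)}\le(2K/k)a_k$. If $i\ge K$, then
\[
\log_2(2i/k)\le\log_2(2K/k)\cdot\log_2(2i/K)\le(2K/k)\log_2(2i/K),
\]
so the term is at most $\sqrt2(K/k)c_K$.

\emph{(c)} One has $ka_k^2\le W^2$ and $c_1=m_1\le D$. For $k\ge2$, $kc_k^2\le\max_im_i^2\log_2i\le D^2$. Hence $E_2\le\max(W,D)$.

Given $i\le n$, let $k=2^h$ satisfy $k\le\log_2(i+1)<2k$. Then $k\le i$ and $2i/k\ge2^k/k\ge2^{k/2}$, the last step because $k$ is a power of two. So $c_k\ge m_i/\sqrt2$, and therefore $D_\alpha\le2^{1/2+1/\alpha}E_\alpha$.

For the last inequality, monotonicity of $(a_k)$ gives $k^{1/\alpha}a_k\le2^{1/\alpha}\Gamma_{\alpha,\beta}$ for every $k$. If $\alpha\ge2$, then $\min(1,\sqrt y)\le y^{1/\alpha}$ for $y\ge0$, so
\[
k^{1/\alpha}c_k\le\max_im_i(\log_2(2i))^{1/\alpha}\le2^{1/\alpha}D_\alpha .
\]
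If $\alpha<2$, then (a) gives
\[
k^{1/\alpha}c_k\le\sup_{i\ge k}\ i^{1/\alpha}a_i\,(i/k)^{1/2-1/\alpha}\sqrt{\log_2(2i/k)}\le L_\alpha\Gamma_{\alpha,\beta}.\qedhere
\]
\end{proof}

This completes the proofs of Theorems~\ref{th1}--\ref{th3}.

\section{Limitations and Potential Extensions}\label{s5}

The range $\beta<1$ is not covered. There the exponent $r$ falls below $2$, and the square summability in (\ref{Delta}) no longer controls the last step of subsection~\ref{p3}. Also, although the construction is deterministic, no claim is made about its running time: it uses the numbers $a_k$ and, unless a row vanishes, a nearest point projection onto the sphere.

It is natural to ask for analogs of Theorems~\ref{th2} and~\ref{th3} for tensors of order at least three, where the case of $\gamma_2$ is settled in~\cite{dw}. The greedy rule can be run with fibers in place of rows, but it then produces arbitrary mixtures of fibers. The ellipsoids behind the lower bound involve only mixtures with product weights. For matrices these two classes coincide, which is why the bounds above match. A sharp result for tensors would have to account for the difference.

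\end{document}
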